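# Sharp Regret Bounds for Second-Order Non-Stationary Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online regression algorithm in a changing environment is evaluated against a drifting sequence of linear functions. For $T$ rounds, dimension $d$ and total drift $V$, the best known regret bound has leading term of order $(dTV^2)^{1/3}\log^{4/3}T$. We describe a polynomial-time algorithm whose leading term is $O((dTV^2)^{1/3})$, with no logarithmic factor. It needs no bound on the drift or on the norms of the competing functions. Its leading constant tends to $3\cdot2^{-2/3}$ as $d$ grows, and we prove that this value is optimal. When drift is measured by squared distances, we determine the asymptotic minimax regret, including the constant, in every dimension. It is attained by the LASER algorithm of Vaits, Moroshko and Crammer, whose bound we improve by a factor of $2d^{1/3}$.

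## I. Introduction

In online regression an algorithm repeatedly sees an input vector, predicts a label, and pays the squared error. Second-order algorithms come within a logarithmic term of the best fixed linear function. In applications such as echo cancellation the right function changes with time, and the natural benchmark is a sequence of weight vectors $u_1,\dots,u_T$ with small drift
$$V^{(P)}=\sum_{t=2}^T\|u_t-u_{t-1}\|^P,\qquad P\in\{1,2\}.$$

Vaits, Moroshko and Crammer [1] analyzed two algorithms for this problem. ARCOR has regret $O(\sqrt{TV^{(1)}}\log T)$ in fixed dimension. For inputs and labels bounded by one, the leading term of their bound for LASER is $3(2d^2T^2V^{(2)})^{1/3}$. Both algorithms are tuned with knowledge of the drift. The strongest later bound that we know of is due to Li et al. [2]. On a bounded domain it reads
$$O\Big(d\log^2T+(dT)^{1/3}\big(V^{(1)}\big)^{2/3}\log^{4/3}T\Big),\tag{1}$$
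and they show that it is optimal up to logarithmic factors.

We remove the logarithm from the drift term and identify its leading constant,
$$C_*=3\cdot2^{-2/3}\approx1.89 .$$

Secs. II and III set up the problem. In Sec. IV we write LASER as a filter and build on it a new algorithm, DYCOR. Sec. V reviews earlier work. Sec. VI contains our three results.

First, LASER has regret $C_*(dT^2V^{(2)})^{1/3}$ plus a stationary term (Theorem 3).

Second, for any integer accuracy parameter $1\le m\le d^{1/4}$, the regret of DYCOR against every sequence is at most
$$\Big(C_*+\frac Cm\Big)(dT)^{1/3}\big(V^{(1)}\big)^{2/3}+Cd\ln\Big(2m+\frac{T\|u_1\|^2}{d^2}\Big).$$
This is our main result (Theorem 9). Already for $m=1$ it improves both terms of (1) for regression.

Third, no algorithm has a constant smaller than $C_*$, for either measure of drift (Theorem 11). The technical proofs are in the appendix.

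Throughout, $C$ denotes an absolute constant that may change from line to line. We write $\|z\|$ for the Euclidean norm, $\|z\|_D^2=z^\top Dz$, and $\mathrm{clip}(z)$ for the point of $[-1,1]$ nearest to $z$.

## II. Stationary Online Learning

On round $t=1,\dots,T$ the algorithm receives $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and then receives $y_t$. Its cumulative loss is $L_T(\mathrm{alg})=\sum_t(y_t-\hat y_t)^2$. We assume that $T$ is known and that
$$\|x_t\|\le1,\qquad |y_t|\le1 .$$
For general bounds $X$ and $Y$, apply our results to $x_t/X$, $y_t/Y$ and $u_tX/Y$, and multiply the regret by $Y^2$.

Against a fixed vector, the Aggregating Algorithm for regression has regret $O(d\log T)$ [3]. The stationary result that we use concerns a finite set of experts.

**Aggregation** [4, Sec. 3.3]. Suppose experts $e$ predict in $[-1,1]$ and have prior weights $\pi_e>0$ with $\sum_e\pi_e\le1$. Predict their average, with weights proportional to $\pi_e\exp(-L_{t-1}(e)/8)$. The squared loss is $\frac18$-exp-concave on $[-1,1]$, and hence
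$$L_T(\mathrm{alg})\le L_T(e)+8\ln(1/\pi_e)\quad\text{for every }e.\tag{2}$$
The *zero expert* always predicts $0$, and loses at most one per round.

## III. Non-Stationary Online Learning

For a sequence $u=(u_1,\dots,u_T)$ in $\mathbb R^d$, let
$$L_T(u)=\sum_t(y_t-u_t^\top x_t)^2,\qquad R_T(u)=L_T(\mathrm{alg})-L_T(u).$$
We set $u_0=u_1$. To separate the cost of drift from the cost of locating $u_1$, define the minimax regret
$$\mathcal R^{(P)}(T,d,V)=\inf_{\mathrm{alg}}\ \sup_{(x_t,y_t)_{t\le T}}\ \sup\big\{R_T(u):\ u_1=0,\ V^{(P)}\le V\big\}.$$
By convexity of the loss, it suffices to consider deterministic algorithms. The scale of this quantity will be
$$\rho=(dTV^2)^{1/3}\ \text{ for }P=1,\qquad \rho=(dT^2V)^{1/3}\ \text{ for }P=2.\tag{3}$$
We are mainly interested in the range $d\ll\rho\ll T$. There the drift costs more than a constant per dimension, yet the average regret vanishes.

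## IV. Algorithms for Non-Stationary Regression

### A. LASER as a filter

Consider $n$ rounds. Fix a matrix $\Sigma$, either positive definite or zero, and numbers $q_1,\dots,q_n\ge0$. Define
$$K_{\tau t}=x_\tau^\top\big(\Sigma+(q_1+\dots+q_{\min(\tau,t)})I\big)x_t,\qquad H=\sum_{t=1}^nx_tx_t^\top .$$
Then $K$ is the covariance matrix of $(x_t^\top\chi_t)_{t\le n}$, where $\chi_t$ is a random walk with $\chi_0\sim\mathcal N(0,\Sigma)$ and independent increments $\mathcal N(0,q_tI)$.

Cholesky factorization gives a lower triangular matrix $E$ with unit diagonal such that $E(I+K)E^\top=\mathrm{diag}(s_1,\dots,s_n)$. We have $s_t\ge1$ because $K\succeq0$, and
$$\prod_ts_t=\det(I+K),\qquad \sum_t\frac{(Ez)_t^2}{s_t}=z^\top(I+K)^{-1}z\le\|z\|^2 .\tag{4}$$
Both $s_t$ and row $t$ of $E$ depend only on $x_1,\dots,x_t$. Given offsets $o\in\mathbb R^n$, the *forecast* of the filter is
$$p_t(o)=y_t-\big(E(y-o)\big)_t=o_t-\sum_{\tau<t}E_{t\tau}(y_\tau-o_\tau).$$
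It does not depend on $y_t$.

When $y\sim\mathcal N(0,I+K)$, the numbers $p_t(0)$ and $s_t$ are the conditional mean and variance of $y_t$ given the past, so the Kalman filter computes them. The LASER recursion [1, Table II] is this filter with $q_t=1/c$ and $\Sigma=\sigma I$, where $\sigma=1/b-1/c$ in the notation of [1]. Its prediction is $p_t(0)/s_t$. We also allow $\sigma=0$.

**Lemma 1.** *For every $z\in\mathbb R$,*
$$(y_t-z/s_t)^2\le(y_t-z)^2/s_t+\ln s_t.\tag{5}$$
*For all $o$ and all $\bar u_0,\dots,\bar u_n$,*
$$\sum_t\frac{(y_t-p_t(o))^2}{s_t}\le\sum_t(y_t-o_t-\bar u_t^\top x_t)^2+\|\bar u_0\|^2_{\Sigma^{-1}}+\sum_t\frac{\|\bar u_t-\bar u_{t-1}\|^2}{q_t}.\tag{6}$$
*If $\Sigma=0$ or $q_t=0$, the corresponding vector must vanish and its term is omitted.*

The proof is in Appendix A.

### B. DYCOR: a DYadically COrrected Regressor

Fix an integer $m\ge1$. A single *run* of DYCOR has a parameter $\lambda\ge1$, the price of a unit of drift. Let $h$ be the largest power of two not exceeding $\max\{1,\lambda^2/m^2\}$, and set
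$$k=\lceil m^2\lambda^2/h\rceil,\quad n=kh,\quad \Lambda=n/d,\quad \nu=\lambda/m,\quad \mu=\lambda+308\nu .$$
Then
$$k\le2m^4,\qquad m^2\lambda^2\le n\le2m^2\lambda^2.\tag{7}$$
The run also has a regularization parameter $0<b\le\Lambda$.

Time is cut into *blocks* of $n$ rounds, and each block into $k$ *cells* of $h$ rounds. We complete the last block with rounds in which $x_t=0$, $y_t=0$ and $u_t=u_T$.

**The corrected filter.** This expert works on one block. It is specified by a center $w$, a matrix $\Sigma\succ0$, and guesses $a_1,\dots,a_k>0$ for the drift in each cell. It uses the filter of Sec. IV-A with $q_t=2a_i/\lambda$ on the first round of cell $i$, and $q_t=0$ elsewhere.

Movement inside a cell is handled by offsets. For each level $l=1,\dots,\log_2h$, split cell $i$ into $2^l$ equal intervals $J$. Give each of them a vector $\beta_J\in\mathbb R^d$ and the constants
$$G_J=4\sqrt{|J|},\qquad \kappa_J=a_i\sqrt h\,2^{-5l/4}.$$
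For $\beta=(\beta_J)_J$ put
$$o_t(\beta)=x_t^\top\Big(w+\sum_{J\ni t}\beta_J\Big),\qquad f_t(\beta)=p_t(o(\beta)).$$
The function $f_t$ is affine and is known once $x_t$ is seen. On round $t$ the expert computes $z_t=\mathrm{clip}(f_t(\beta_t))$ and predicts $z_t/s_t$. It then forms, for every $J$,
$$g_{J,t}=\frac{2(z_t-y_t)}{s_t}\,\nabla_{\beta_J}f_t .$$
Each $\beta_J$ starts at zero and follows the update below, in which we drop the index $J$:
$$\theta_t=-\frac1G\sum_{\tau\le t}g_\tau,\qquad \psi_t=\|\theta_t\|^2+5\Big(1-\frac1{G^2}\sum_{\tau\le t}\|g_\tau\|^2\Big),\qquad \beta_{t+1}=\frac{4\kappa}G\,\psi_t\theta_t.\tag{8}$$

**Prediction in a block.** Block $j$ inherits a pair $(w_{j-1},D_{j-1})$, starting from $(w_0,D_0)=(0,bI)$. It begins a fresh aggregation. The zero expert has prior weight $1/2$. The other experts are the corrected filters with
$$w=w_{j-1},\qquad\Sigma=4^rD_{j-1}^{-1},\qquad a_1,\dots,a_k\in\frac{2^{r'}}{k\lambda}\{1,\dots,2km\},\qquad r,r'\in\{0,\dots,n\},\tag{9}$$
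with prior weights $2^{-r-r'-3}(2km)^{-k}$.

**Updating the matrix.** Start from $D=D_{j-1}$. On each round of block $j$, add $x_tx_t^\top$ to $D$ and then lower to $\Lambda$ every eigenvalue that exceeds $\Lambda$. At the end of the block set $D_j=D/4$.

**Updating the center.** Let $v_j(u)$ be the sum of $\|u_t-u_{t-1}\|$ over the rounds $t$ of block $j$. Define
$$W_j(u)=\sum_{i=1}^j2^{i-j}v_i(u),\qquad F_j(u)=b\|u_1\|^2+L_{jn}(u)+\mu\sum_{i=1}^jv_i(u)-\nu W_j(u).$$
Every $v_i$ has coefficient at least $\mu-\nu\ge1$ in $F_j$, so $F_j$ is convex and nonnegative. Find a sequence $u'$ that minimizes $F_j+\frac\nu4W_j$ up to additive error one, and set $w_j=u'_{jn}$.

**Removing the parameters.** DYCOR aggregates the zero expert, with prior weight $1/2$, and the runs with
$$\lambda=\sqrt T(1+1/m)^{-i}\ge1,\qquad b=e^{-i'}\Lambda,\qquad i\in\{0,1,\dots\},\quad i'\in\{0,\dots,T\},\tag{10}$$
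with prior weights $2^{-i'-2}/((i+1)(i+2))$.

### C. Discussion

LASER injects the same variance on every round, which suits evenly spread drift. A bound on $V^{(1)}$ allows the drift to concentrate at unknown times, and guessing these times exactly costs a logarithm. DYCOR only guesses how the drift is shared among $k$ cells, where $k$ is bounded independently of $T$. Finer movement is left to the updates (8), whose costs form a geometric series over the levels.

Restarting each block from scratch would cost another logarithm. The pair $(w_j,D_j)$ carries enough information across blocks to avoid it.

There are polynomially many runs and blocks. Each block has $(n+1)^2(2km)^k$ corrected filters, with fewer than $2n$ vectors each. The convex program for $w_j$ can be restricted to $\|u_t\|\le\sqrt{T/b}+T$, by comparison with $u=0$, so the ellipsoid method solves it in polynomial time. In total DYCOR uses $e^{O(m^4\ln2m)}\,\mathrm{poly}(T,d)$ arithmetic operations. This is polynomial for $m\le\max\{1,(\ln d)^{1/5}\}$.

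## V. Related Work

For convex losses on a bounded domain, the optimal regret has order $\sqrt{T(1+V^{(1)})}$ [5]. Baby and Wang [6] discovered that curvature improves the drift term to $T^{1/3}(V^{(1)})^{2/3}$. The factor multiplying this term has developed as follows.

| Work | Factor |
|---|---|
| Baby and Wang [6] | $\mathrm{poly}(d)\,\mathrm{polylog}\,T$ |
| Zhang, Zhao and Sugiyama [7] | $d\log T$ |
| Wang et al. [8]; Wang, Zhao and Zhou [9] | $d^{2/3}\,\mathrm{polylog}\,T$ |
| Li et al. [2] | $d^{1/3}\log^{4/3}T$ |
| Theorem 9 | $(C_*+C/m)\,d^{1/3}$ |

Li et al. also prove a lower bound with factor $\Omega(d^{1/3})$. Their algorithm covers all exp-concave losses, plays inside a given bounded domain, and takes time nearly linear in $T$. Ours is specific to regression and is slower. Like LASER, it uses $x_t$ nonlinearly and competes with unbounded sequences. Jacobsen and Cutkosky [10] also treat unbounded sequences, with a different, loss-based measure of drift.

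The work closest to our results on $V^{(2)}$ is that of Koolen et al. [11]. They solve a game without inputs in which the competing sequence pays a penalty $cV^{(2)}$, and find regret growing as $T/\sqrt c$. We allow adversarial inputs in $\mathbb R^d$ and impose a hard budget. The statistical model for an exact constant attained by a linear filter is Pinsker's theorem [12].

Several of our tools come from earlier work. The kernel description of drift appears in Busuttil and Kalnishkan [13], and more generally in [14]. Placing first-order learners on a multiscale family of functions is the method of [15], [16], [17]. Estimating offsets from the residuals of a Kalman filter goes back to Friedland [18]. The update (8) is a potential-based learner in the style of [19], and our use of clipping follows [20]. Keeping covariance eigenvalues away from zero is the idea behind ARCOR. Li et al. floor these eigenvalues and follow the square root of a potential, as we do in Lemma 7.

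## VI. Regret Bounds

We first prove a determinant inequality, which gives the bound for LASER. We then use it to analyze DYCOR, and finish with the lower bound.

### A. Analysis of LASER

The analysis in [1] bounds each eigenvalue of the information matrix separately. We use the fact that all eigenvalues draw on a single budget, the trace of $H$.

**Lemma 2.** *In the setting of Sec. IV-A,*
$$\ln\det(I+K)\le\ln\det(I+\Sigma H)+\Big(d\,\mathrm{Tr}(H)\sum_tq_t\Big)^{1/2}.$$

*Proof.* Starting from $M'_{n+1}=0$, define backwards in time
$$M_t=M'_{t+1}+x_tx_t^\top,\qquad M'_t=M_t(I+q_tM_t)^{-1}.$$
Gaussian integration gives
$$\mathbb E\big[e^{-\frac12\chi_t^\top M_t\chi_t}\,\big|\,\chi_{t-1}\big]=\det(I+q_tM_t)^{-1/2}\,e^{-\frac12\chi_{t-1}^\top M'_t\chi_{t-1}}.$$
We also have $\det(I+K)^{-1/2}=\mathbb E\exp(-\frac12\sum_t(x_t^\top\chi_t)^2)$. Integrating out $\chi_n,\dots,\chi_0$ in turn yields
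$$\det(I+K)=\det(I+\Sigma M'_1)\prod_t\det(I+q_tM_t).$$
Since $0\preceq M'_t\preceq M_t$, we have $M'_1\preceq H$. The first factor is therefore at most $\det(I+\Sigma H)$.

Let $\alpha_{t,1},\dots,\alpha_{t,d}$ be the eigenvalues of $M_t$. Telescoping gives
$$\sum_{t,i}\frac{q_t\alpha_{t,i}^2}{1+q_t\alpha_{t,i}}=\sum_t\mathrm{Tr}(M_t-M'_t)=\mathrm{Tr}(H-M'_1)\le\mathrm{Tr}(H).$$
By the inequality $\ln(1+z)\le z/\sqrt{1+z}$ for $z\ge0$, and Cauchy–Schwarz,
$$\sum_{t,i}\ln(1+q_t\alpha_{t,i})\le\sum_{t,i}\sqrt{q_t}\,\sqrt{\frac{q_t\alpha_{t,i}^2}{1+q_t\alpha_{t,i}}}\le\Big(d\sum_tq_t\Big)^{1/2}\mathrm{Tr}(H)^{1/2}.\qquad\blacksquare$$

**Theorem 3.** *For every sequence $u$, LASER satisfies*
$$R_T(u)\le cV^{(2)}+T\sqrt{d/c}+\frac{\|u_1\|^2}\sigma+d\ln\Big(1+\frac{\sigma T}d\Big).\tag{11}$$
*If $\sigma=0$ and $u_1=0$, the last two terms are omitted. If $V^{(2)}\le V$ and $c=(T\sqrt d/(2V))^{2/3}$, the first two terms sum to at most $C_*(dT^2V)^{1/3}$.*

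*Proof.* Sum (5) with $z=p_t(0)$, and apply (6) with $o=0$ and $\bar u=u$. By (4),
$$R_T(u)\le cV^{(2)}+\|u_1\|^2/\sigma+\ln\det(I+K).$$
Now apply Lemma 2 with $\sum_tq_t=T/c$ and $\mathrm{Tr}(H)\le T$. Concavity of the logarithm gives $\ln\det(I+\sigma H)\le d\ln(1+\sigma T/d)$. The last claim follows by substitution, as $2^{-2/3}+2^{1/3}=C_*$. $\blacksquare$

### B. Analysis of DYCOR

The analysis has four steps. We bound the loss of one corrected filter (Lemmas 4 and 5), and then the loss of a run on one block (Lemma 6). Next we control the pair $(w_j,D_j)$ (Lemmas 7 and 8). Finally we sum over blocks and tune the parameters (Theorem 9).

We write $L^j$ for loss on block $j$, and $H_j$ for the sum of $x_tx_t^\top$ over that block.

**Lemma 4.** *If $\sum_t\|g_t\|^2\le G^2$, then for every $\beta\in\mathbb R^d$ the update (8) satisfies*
$$\sum_tg_t^\top(\beta_t-\beta)\le25\kappa+\tfrac12\kappa^{-1/3}(G\|\beta\|)^{4/3}.$$

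The proof is in Appendix B.

**Lemma 5.** *Suppose that for each cell $i$ of block $j$, the sum of $\|u_t-u_{t-1}\|$ over the cell is at most $a_i$. Put $A=\sum_ia_i$. The loss of the corrected filter on the block is at most*
$$L^j(u)+\|u_{(j-1)n}-w\|^2_{\Sigma^{-1}}+\ln\det(I+\Sigma H_j)+(\lambda+150\nu)A+\frac{d\,\mathrm{Tr}(H_j)}{\lambda^2}.$$

*Proof.* Since $|y_t|\le1$, clipping ensures $(z_t-y_t)(f_t(\beta_t)-z_t)\ge0$. Hence for every $\beta$,
$$(z_t-y_t)^2-(f_t(\beta)-y_t)^2\le2(z_t-y_t)(z_t-f_t(\beta))\le2(z_t-y_t)(f_t(\beta_t)-f_t(\beta)).$$
Divide by $s_t$, sum over the block, and use (5). The loss of the expert is at most
$$\sum_t\frac{(y_t-f_t(\beta))^2}{s_t}+\ln\det(I+K)+\sum_J\sum_tg_{J,t}^\top(\beta_{J,t}-\beta_J).\tag{12}$$

*Choice of $\beta$.* For each round $\tau$, consider the earlier rounds of its cell. Binary expansion of their number splits them into a family $\mathcal J(\tau)$ of disjoint intervals, with at most one from each level. Set
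$$\beta_J=-\sum_{\tau:\,J\in\mathcal J(\tau)}(u_\tau-u_{\tau-1}).$$
Let $t^+$ be the last round of the cell containing $t$. Then $\sum_{J\ni t}\beta_J=u_t-u_{t^+}$. Moreover, the norms $\|\beta_J\|$ on any one level of cell $i$ sum to at most $a_i$.

*The first two terms of (12).* Apply (6) with $\bar u_t=u_{t^+}-w$ and initial vector $u_{(j-1)n}-w$. Then $o_t(\beta)+\bar u_t^\top x_t=u_t^\top x_t$. Within cell $i$, the sequence $\bar u$ moves only on the first round, and by at most $a_i$. So the first term is at most
$$L^j(u)+\|u_{(j-1)n}-w\|^2_{\Sigma^{-1}}+\lambda A/2 .$$
By Lemma 2, the second term exceeds $\ln\det(I+\Sigma H_j)$ by at most
$$\sqrt{2dA\,\mathrm{Tr}(H_j)/\lambda}\le\lambda A/2+d\,\mathrm{Tr}(H_j)/\lambda^2 .$$

*The last term of (12).* If $h=1$, the sum is empty. Otherwise $\sqrt h\le\nu$. Let $X_J$ be the matrix whose row $t$ is $x_t^\top$ for $t\in J$ and zero otherwise. Then $\nabla_{\beta_J}f_t$ is row $t$ of $EX_J$. We use $|z_t-y_t|\le2$ and $s_t\ge1$, and apply (4) to each column of $X_J$:
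$$\sum_t\|g_{J,t}\|^2\le16\sum_t\frac{\|\nabla_{\beta_J}f_t\|^2}{s_t}\le16\sum_{t\in J}\|x_t\|^2\le G_J^2 .$$
Thus Lemma 4 applies to every $J$.

On level $l$ of cell $i$ we have $\sum_J\|\beta_J\|^{4/3}\le a_i^{4/3}$. Writing $\kappa=a_i\sqrt h\,2^{-5l/4}$, this level contributes at most
$$25\cdot2^l\kappa+\tfrac12\kappa^{-1/3}\big(4a_i\sqrt h\,2^{-l/2}\big)^{4/3}\le28.2\,a_i\sqrt h\,2^{-l/4}.$$
Since $\sum_{l\ge1}2^{-l/4}<5.3$, the sum over all levels and cells is at most $150\nu A$. $\blacksquare$

The next lemma removes the need to know the drift in each cell.

**Lemma 6.** *Let $u$ be any sequence, and let $r\ge0$ be an integer with $\|u_{(j-1)n}-w_{j-1}\|_{D_{j-1}}\le2^r\sqrt d$. Then*
$$L^j(\mathrm{run})\le L^j(u)+(\mu-\nu)v_j(u)+\frac{d\,\mathrm{Tr}(H_j)}{\lambda^2}+\ln\det(I+D_{j-1}^{-1}H_j)+7dr+d+Cm^4\ln2m .$$

The proof is in Appendix C. It remains to control the determinant and the term $7dr$. For a sequence $e=(e_t)$ in $\mathbb R^d$ with $e_0=e_1$, put
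$$Q_j(e)=b\|e_1\|^2+\sum_{t=1}^{jn}(x_t^\top e_t)^2 .$$

**Lemma 7.** *For every $N\ge1$, every $j\ge0$ and every such sequence $e$,*
$$\sum_{i=1}^N\ln\det(I+D_{i-1}^{-1}H_i)\le d\ln(\Lambda/b)+3dN,\tag{13}$$
$$\|e_{jn}\|_{D_j}\le\sqrt{Q_j(e)}+\sqrt\Lambda\,W_j(e).\tag{14}$$

The proof is in Appendix D. We now show that a sequence can be far from the center $w_j$ only if it has already paid for this, in loss or in drift. Let $F_j^*=\inf F_j$, and define the *slack*
$$Z_j(u)=F_j(u)-F_j^*+\frac\nu2W_j(u)\ge0 .$$

**Lemma 8.** *For every $j\ge0$ and every $u$,*
$$\|u_{jn}-w_j\|_{D_j}\le\sqrt d\,(1+10m^2\zeta),\qquad\text{where }\zeta=(Z_j(u)+1)/d .$$

*Proof.* Write $Z=Z_j(u)$ and $\tilde F=F_j+\frac\nu4W_j$. Let $u'$ be the sequence that defines $w_j$, with $u'=0$ if $j=0$, and put $e=u-u'$. We have
$$F_j^*\le\inf\tilde F\le\tilde F(u)\le F_j^*+Z,\qquad\tilde F(u')\le\inf\tilde F+1 .$$
The function $\tilde F$ is the quadratic form $Q_j$ plus a convex function. Evaluating it at $(u+u')/2$ gives
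$$\inf\tilde F\le\tfrac12\tilde F(u)+\tfrac12\tilde F(u')-\tfrac14Q_j(e),$$
so $Q_j(e)\le2(Z+1)$.

Next, $\nu W_j(u)\le2Z$, and
$$\tfrac\nu4W_j(u')=\tilde F(u')-F_j(u')\le\tilde F(u)+1-F_j^*\le Z+1 .$$
Since $W_j$ is a seminorm, $\nu W_j(e)\le6(Z+1)$.

By (7), $\sqrt\Lambda/\nu\le m^2\sqrt{2/d}$. Substituting in (14),
$$\|e_{jn}\|_{D_j}/\sqrt d\le\sqrt{2\zeta}+6\sqrt2\,m^2\zeta\le1+10m^2\zeta.\qquad\blacksquare$$

We can now prove the main result.

**Theorem 9.** *Let $m$ be an integer with $1\le m\le d^{1/4}$. For all data with $\|x_t\|\le1$ and $|y_t|\le1$, and simultaneously for all $u_1,\dots,u_T\in\mathbb R^d$, DYCOR satisfies*
$$R_T(u)\le\Big(C_*+\frac Cm\Big)(dT)^{1/3}\big(V^{(1)}\big)^{2/3}+Cd\ln\Big(2m+\frac{T\|u_1\|^2}{d^2}\Big).$$

*Proof.* We first analyze a single run. Fix a block $j$ and a sequence $u$, and let $\zeta=(Z_{j-1}(u)+1)/d$. By Lemma 8, Lemma 6 applies with $r=\lceil\log_2(1+10m^2\zeta)\rceil$. Since $7\log_2(1+\zeta)\le\zeta+C$,
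$$7dr\le7d\big(1+\log_2(10m^2)+\log_2(1+\zeta)\big)\le Z_{j-1}(u)+Cd\ln2m .$$
The recursion $W_j=v_j+W_{j-1}/2$ gives the identity
$$L^j(u)+(\mu-\nu)v_j(u)+Z_{j-1}(u)=F_j(u)-F_{j-1}^* .$$
Substitute both in Lemma 6, use $m^4\le d$, and take the infimum over $u$:
$$L^j(\mathrm{run})\le F_j^*-F_{j-1}^*+\frac{d\,\mathrm{Tr}(H_j)}{\lambda^2}+\ln\det(I+D_{j-1}^{-1}H_j)+Cd\ln2m .$$

By (7), the number of blocks is $N\le T/(m\lambda)^2+1$. We have $F_0^*=0$ and $\sum_j\mathrm{Tr}(H_j)\le T$. For every $u$ we also have $F_N^*\le b\|u_1\|^2+L_T(u)+\mu V^{(1)}$. Summing over blocks, with (13) and $\ln2m\le m$, gives
$$L_T(\mathrm{run})-L_T(u)\le\Big(1+\frac Cm\Big)\Big(\lambda V^{(1)}+\frac{dT}{\lambda^2}\Big)+b\|u_1\|^2+d\ln\frac\Lambda b+Cd\ln2m.\tag{15}$$

We now fix $u$ and choose a run from (10). Put $V=V^{(1)}$, $\rho=(dTV^2)^{1/3}$ and $\lambda_*=(2dT/V)^{1/3}$, with $\lambda_*=\infty$ if $V=0$. For $V>0$ we have $\lambda_*V=2^{1/3}\rho$ and $dT/\lambda_*^2=2^{-2/3}\rho$. There are three cases.

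- If $\lambda_*<1$, then $\rho>T$, and the theorem follows from (2) for the zero expert.
- If $\lambda_*\ge\sqrt T$, take $i=0$. Then $\lambda V+dT/\lambda^2\le2^{1/3}\rho+d$.
- Otherwise take $i$ with $\lambda_*\le\lambda\le(1+1/m)\lambda_*$. Then $\lambda V+dT/\lambda^2\le(1+1/m)C_*\rho$. Also $1+i/m\le\sqrt T/\lambda\le\sqrt\rho$.

In the last two cases $i\le m\sqrt\rho$. Since $\ln(1+\rho)\le\ln m+\rho/m$, the cost of this index in (2) is
$$8\ln\big((i+1)(i+2)\big)\le C(\ln2m+\rho/m).$$

Finally take $i'=\lceil\ln(1+2m^2T\|u_1\|^2/d^2)\rceil$, and note that $i'+1\le C\ln(2m+T\|u_1\|^2/d^2)$. If $i'>T$, the zero expert again proves the claim. Otherwise $\Lambda\le2m^2T/d$ gives $b\|u_1\|^2\le d$, and $d\ln(\Lambda/b)=di'$. The cost of $i'$ in (2) is $8(i'+2)\ln2$. Adding the costs of $i$ and $i'$ to (15) completes the proof. $\blacksquare$

Since $(V^{(1)})^2\le TV^{(2)}$, the drift term of Theorem 9 is also at most $(C_*+C/m)(dT^2V^{(2)})^{1/3}$. A single algorithm, with no knowledge of the drift, therefore improves the rates proved in [1] for both ARCOR and LASER.

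### C. A matching lower bound

We proceed in two steps. The first gives a lower bound when drift is penalized rather than constrained. The second uses Theorem 3 to pin down the drift of the hard sequence, which turns the penalty into a constraint.

**Lemma 10.** *Let $0<\gamma\le1/4$, $\gamma T\ge2d$ and $c=d/\gamma^2$. For every algorithm there are data and a sequence $u$ with $u_1=0$ such that*
$$R_T(u)-cV^{(2)}\ge\gamma T(1-5\sqrt\gamma)-3d .$$

The proof is in Appendix E.

**Theorem 11.** *Let $P\in\{1,2\}$ and $V>0$, let $\rho$ be as in (3), and put $\varepsilon=\big(6\sqrt{\rho/T}+15d/\rho\big)^{1/2}$. Then*
$$\mathcal R^{(P)}(T,d,V)\ge(1-2\varepsilon)\,C_*\,\rho .$$

*Proof.* A sequence with $V^{(2)}\le V^2/T$ has $V^{(1)}\le V$, so it suffices to treat $P=2$. We may assume $\varepsilon<1/2$. Set
$$\gamma=\frac{2^{1/3}\rho}{(1+\varepsilon)T},\qquad c=\frac d{\gamma^2}.$$
Then $5\sqrt\gamma+12d/(\gamma T)\le\varepsilon^2<1/4$. In particular, the conditions of Lemma 10 hold.

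Take any algorithm. Aggregate it with two copies of LASER that have $\sigma=0$ and parameters $c/\vartheta^2$, for $\vartheta=1\pm\varepsilon$. Use equal prior weights, and clip all three predictions, which cannot increase their losses.

Apply Lemma 10 to the aggregate, and define $\omega$ by $cV^{(2)}=\omega\gamma T$ for the resulting sequence $u$. By (2) and $8\ln3<9d$, each of the three algorithms has
$$R_T(u)\ge\gamma T(\omega+1-\varepsilon^2).\tag{16}$$

By Theorem 3, the two copies of LASER have $R_T(u)\le\gamma T(\omega/\vartheta^2+\vartheta)$. Hence $\omega(1-\vartheta^{-2})\le\vartheta-1+\varepsilon^2$ for both values of $\vartheta$. These two inequalities give
$$\frac{(1-\varepsilon)^3}2\le\frac{(1-\varepsilon)^3}{2-\varepsilon}\le\omega\le\frac{(1+\varepsilon)^3}{2+\varepsilon}\le\frac{(1+\varepsilon)^3}2 .$$
The upper bound shows that $V^{(2)}=\omega\gamma^3T/d\le\rho^3/(dT^2)=V$, so $u$ is within the budget. The lower bound and (16) show that the given algorithm has
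$$R_T(u)\ge\gamma T\Big(\frac{(1-\varepsilon)^3}2+1-\varepsilon^2\Big)\ge\frac32(1-\varepsilon)\gamma T=\frac{1-\varepsilon}{1+\varepsilon}\,C_*\rho\ge(1-2\varepsilon)C_*\rho.\qquad\blacksquare$$

**Corollary 12.** *Let $T,d,V$ vary so that $d/\rho\to0$ and $\rho/T\to0$.*

1. *$\mathcal R^{(2)}=(C_*+o(1))(dT^2V)^{1/3}$, whether or not $d$ grows. LASER attains this value.*
2. *$\mathcal R^{(1)}=\Theta\big((dTV^2)^{1/3}\big)$, with absolute constants.*
3. *If also $d\to\infty$, then $\mathcal R^{(1)}=(C_*+o(1))(dTV^2)^{1/3}$.*

*DYCOR attains the last two bounds in polynomial time, without knowing $V$.*

*Proof.* Theorem 11 gives all three lower bounds. The first upper bound is Theorem 3 with $\sigma=0$, and the second is Theorem 9 with $m=1$. For the third, take $m=\lfloor\min\{(\ln d)^{1/5},\rho/d\}\rfloor$. Then $m\to\infty$ and $d\ln2m=o(\rho)$. $\blacksquare$

## VII. Summary and Conclusions

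The cost of drift in online linear regression carries no logarithmic factor. In the range $d\ll\rho\ll T$ its leading constant is $3\cdot2^{-2/3}$. This holds in every dimension for the squared drift $V^{(2)}$, and in the limit of large dimension for $V^{(1)}$.

Three questions remain open. First, we have not determined the exact constant for $V^{(1)}$ in a fixed dimension. Second, the running time of DYCOR is a large polynomial and the constant $C$ is large, so a practical algorithm with the same guarantee is still needed. Third, it would be interesting to remove the logarithms from (1) for general exp-concave losses.

## Appendix

### A. Proof of Lemma 1

For $s\ge1$ and $|y|\le1$,
$$(y-z/s)^2-(y-z)^2/s=(1-1/s)(y^2-z^2/s)\le1-1/s\le\ln s,$$
which is (5).

For (6), write $K=\Phi\Phi^\top$, where row $t$ of $\Phi$ is the concatenation of $\Sigma^{1/2}x_t,\sqrt{q_1}x_t,\dots,\sqrt{q_t}x_t,0,\dots,0$. By (4) and the ridge regression identity, the left side of (6) equals
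$$(y-o)^\top(I+\Phi\Phi^\top)^{-1}(y-o)=\min_\eta\big\{\|y-o-\Phi\eta\|^2+\|\eta\|^2\big\}.$$
Choose $\eta$ with components $\Sigma^{-1/2}\bar u_0$ and $(\bar u_t-\bar u_{t-1})/\sqrt{q_t}$, taking zero in the degenerate cases. Then $(\Phi\eta)_t=\bar u_t^\top x_t$, and (6) follows. $\blacksquare$

### B. Proof of Lemma 4

Write $g=g_t/G$, $\theta=\theta_{t-1}$ and $\psi=\psi_{t-1}$. The hypothesis gives $\psi\ge\|\theta\|^2+5\|g\|^2$. From (8) we have $\psi_t=\psi-2\theta^\top g-4\|g\|^2$. By Cauchy–Schwarz,
$$\big(2\theta^\top g+4\|g\|^2\big)^2\le\|g\|^2\big(2\|\theta\|+4\|g\|\big)^2\le\Big(4+\frac{16}5\Big)\psi\|g\|^2\le8\psi\|g\|^2 .$$
Expanding $\psi_t^2$ therefore gives $\psi_t^2\le\psi^2-4\psi\,\theta^\top g$. Equivalently, $g_t^\top\beta_t\le\kappa(\psi_{t-1}^2-\psi_t^2)$.

Sum over $t\le n$, and use $\psi_0=5$ and $\psi_n\ge\|\theta_n\|^2$:
$$\sum_tg_t^\top(\beta_t-\beta)\le25\kappa+G\|\beta\|\|\theta_n\|-\kappa\|\theta_n\|^4 .$$
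Finally, for $a\ge0$,
$$\max_{z\ge0}(az-\kappa z^4)=\tfrac34(4\kappa)^{-1/3}a^{4/3}\le\tfrac12\kappa^{-1/3}a^{4/3}.\qquad\blacksquare$$

### C. Proof of Lemma 6

Write $v=v_j(u)$. Let $r'\ge0$ be the least integer for which $\delta=2^{r'}/(k\lambda)$ satisfies $2km\delta\ge v$. Either $r'=0$ or $km\delta<v$. In both cases
$$k\delta\le1/\lambda+v/m,\qquad r'\le2^{r'}-1=k\lambda\delta-1\le\nu v .$$

Suppose first that $r>n$ or $r'>n$. Then $7dr+(\mu-\nu)v>n$, and all other terms of the claimed bound are nonnegative. The lemma follows from (2) for the zero expert.

Otherwise, let $a_i$ be the least positive multiple of $\delta$ that is at least the drift in cell $i$. These values, with $r$ and $r'$, define an expert in (9). We have
$$A\le v+k\delta\le(1+1/m)v+1/\lambda,\qquad\text{so}\qquad(\lambda+150\nu)A\le(\lambda+301\nu)v+151 .$$
For $\Sigma=4^rD_{j-1}^{-1}$,
$$\|u_{(j-1)n}-w_{j-1}\|^2_{\Sigma^{-1}}\le d,\qquad\ln\det(I+\Sigma H_j)\le\ln\det(I+D_{j-1}^{-1}H_j)+dr\ln4 .$$
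By (7), the cost of this expert in (2) is
$$8(r+r'+3)\ln2+8k\ln(2km)\le8r\ln2+6\nu v+Cm^4\ln2m .$$
Combine these bounds with Lemma 5. The claim follows because $\lambda+307\nu=\mu-\nu$ and $d\ln4+8\ln2\le7d$. $\blacksquare$

### D. Proof of Lemma 7

Let $D$ be the running matrix just before round $t$ of block $i$. Let $S$ be the sum of $x_\tau x_\tau^\top$ over the earlier rounds of that block. By construction $0\prec D\preceq\Lambda I$ and $D\preceq D_{i-1}+S$. The matrix determinant lemma gives
$$\ln\frac{\det(D_{i-1}+S+x_tx_t^\top)}{\det(D_{i-1}+S)}\le\ln(1+x_t^\top D^{-1}x_t)=\ln\frac{\det(D+x_tx_t^\top)}{\det D}.$$

Adding $x_tx_t^\top$ raises the ordered eigenvalues of $D$ by nonnegative amounts whose sum is at most one. Their total excess over $\Lambda$ is therefore at most one. Lowering them to $\Lambda$ reduces the log-determinant by at most $1/\Lambda$. Summing over the block,
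$$\ln\det(I+D_{i-1}^{-1}H_i)\le\ln\frac{\det(4D_i)}{\det D_{i-1}}+\frac n\Lambda\le\ln\frac{\det D_i}{\det D_{i-1}}+3d .$$
This telescopes to (13), because $D_0=bI$ and $D_N\preceq\Lambda I$.

For (14) we maintain a bound of the form $\|e_t\|_D\le\sqrt\alpha+\alpha'$. It holds at $t=0$ with $\alpha=b\|e_1\|^2$ and $\alpha'=0$. Each operation preserves it as follows.

- Replacing $e_{t-1}$ by $e_t$ adds $\sqrt\Lambda\|e_t-e_{t-1}\|$ to $\alpha'$, since $D\preceq\Lambda I$.
- Adding $x_tx_t^\top$ to $D$ adds $z^2=(x_t^\top e_t)^2$ to $\alpha$, since $\sqrt{(\sqrt\alpha+\alpha')^2+z^2}\le\sqrt{\alpha+z^2}+\alpha'$.
- Lowering eigenvalues does not increase the norm.
- Dividing $D$ by four halves the norm, so we may halve $\alpha'$ and keep $\alpha$.

After $j$ blocks we have $\alpha=Q_j(e)$ and $\alpha'\le\sqrt\Lambda\,W_j(e)$. $\blacksquare$

### E. Proof of Lemma 10

Let $N=\lfloor T/d-1/\gamma\rfloor\ge1$ and $T_0=T-dN$. Then $d/\gamma\le T_0\le2d/\gamma$.

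*A scalar process.* Start from $p_1=0$. For $s=1,\dots,N$, draw $y_s\in\{-1,1\}$ with conditional mean $p_s$, and put
$$\xi_s=y_s-p_s,\qquad p_{s+1}=(1-\gamma^{3/2})p_s+\gamma\xi_s .$$
This is well defined, since $p_{s+1}=(1-\gamma^{3/2}-\gamma)p_s+\gamma y_s$ stays in $[-1,1]$.

The $\xi_s$ are martingale differences with $\mathbb E\xi_s^2=1-\mathbb Ep_s^2$. Hence $\mathbb Ep_{s+1}^2\le(1-\gamma^{3/2})\mathbb Ep_s^2+\gamma^2$, and by induction
$$\mathbb Ep_s^2\le\sqrt\gamma,\qquad1-\sqrt\gamma\le\mathbb E\xi_s^2\le1 .$$

Define, with hindsight,
$$\phi_s=\gamma\sum_{\tau=s}^N(1-\gamma)^{\tau-s}\xi_\tau,\qquad z_s=p_s+\phi_s .$$
Orthogonality of martingale differences gives
$$\mathbb E\phi_s^2\le\frac\gamma{2-\gamma}\le\frac{\gamma(1+\gamma)}2,\qquad\mathbb E\xi_s\phi_s=\gamma\,\mathbb E\xi_s^2,\qquad\mathbb Ep_s\phi_{s+1}=0 .$$
We have $y_s-z_s=\xi_s-\phi_s$. For $s<N$, the relation $\phi_s=\gamma\xi_s+(1-\gamma)\phi_{s+1}$ gives $z_{s+1}-z_s=\gamma\phi_{s+1}-\gamma^{3/2}p_s$. Therefore
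$$\mathbb E\big[\xi_s^2-(y_s-z_s)^2\big]\ge\gamma\big(\tfrac32-3\sqrt\gamma\big),\qquad\mathbb E(z_{s+1}-z_s)^2\le\gamma^3\big(\tfrac12+2\sqrt\gamma\big),\qquad\mathbb Ez_1^2\le\gamma.\tag{17}$$

*The data and the competing sequence.* Take $d$ independent copies $(y_s^i,z_s^i)$ of this process. The first $T_0$ rounds have $x_t=0$ and $y_t=0$. On round $T_0+(s-1)d+i$, the input is the $i$th unit vector and the label is $y_s^i$.

Let coordinate $i$ of $u_t$ equal $0$ at $t=1$, and $z_s^i$ at $t=T_0+(s-1)d+i$. Interpolate it linearly between these times, and keep it constant after the last one.

On each of the last $dN$ rounds, the expected loss of any algorithm is at least the expected conditional variance of the label, which is $\mathbb E\xi_s^2$. By (17),
$$\mathbb ER_T(u)\ge dN\gamma\big(\tfrac32-3\sqrt\gamma\big).$$
In each coordinate, the first linear piece has at least $T_0$ steps and each later piece has $d$ steps. So, again by (17),
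$$c\,\mathbb EV^{(2)}\le\frac d{\gamma^2}\Big(\frac{d\gamma}{T_0}+N\gamma^3\big(\tfrac12+2\sqrt\gamma\big)\Big)\le d+dN\gamma\big(\tfrac12+2\sqrt\gamma\big).$$
Subtracting, and using $\gamma T-2d\le dN\gamma\le\gamma T$, we obtain
$$\mathbb E\big[R_T(u)-cV^{(2)}\big]\ge\gamma T(1-5\sqrt\gamma)-3d .$$
Some outcome is at least as large as this expectation. $\blacksquare$
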